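# Estimating causal quantiles without a propensity score model: minimax exponents and the gap between quantiles and means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax exponent for quantile exposure-response functions and quantile treatment effects when the generalized propensity score is unknown and restricted only by overlap. Each unit has its own response surface, which is $\beta$-smooth in the exposure and in $d$ confounders, and the outcome distribution has a separate smoothness $s$. The exponent has four regimes and can be strictly smaller than the exponent for the mean. When the outcome density is only bounded, quantile treatment effects are root-$N$ estimable if $\beta>d-1$ and are not if $\beta<d-1$, although $\beta>d/2$ suffices for average effects. For a continuous exposure the corresponding rate is $N^{-\beta/(2\beta+1)}+N^{-\beta/(2\beta+d-1)}$, up to a factor $N^{o(1)}$. A two-step procedure attains the exponent in every regime. It first computes, without the outcomes, one set of balancing weights for each resolution of the outcome scale, and then combines them into a distribution function. It also yields confidence sets that are valid in finite samples.

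*Keywords: Continuous treatment, Covariate balance, Matching, Minimax rate, Nonseparable model, Quantile effect*

## 1 Introduction

Studies of pollutants, doses and other exposures often ask how the tails of the outcome distribution respond. The relevant quantiles are usually estimated with the same adjustment for confounding that is used for means. We show that quantiles can be harder to adjust than means, and we determine by how much.

For binary exposures, Firpo (2007) developed weighting estimators of quantile treatment effects. Zhang, Liu and Zhang (2026) gave higher-order estimators under Hölder conditions on the propensity score and the conditional outcome density. For continuous exposures, Galvao and Wang (2015), Ai, Huang and Zhang (2026) and Jiang et al. (2026) studied weighted estimators of the quantile exposure-response function (QERF). These approaches rely on a generalized propensity score (GPS), or a weight function, that is regular enough to be estimated.

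Matching is attractive because it promises less dependence on such a model. Building on Wu et al. (2022), Merlo et al. (2023) proposed a matching estimator of the QERF. Their theory covers a scalar covariate and a known or parametric GPS, and its rate is slower than $N^{-1/3}$. They suggest that the bias correction of Abadie and Imbens (2011) could give faster rates. This raises the question of how accurate any adjustment for quantiles can be when the GPS model is not trusted.

For means, smoothness of the outcome regression can replace knowledge of the propensity score. Nearest neighbor matching has a bias of order $N^{-1/d}$ (Abadie and Imbens, 2006), but balancing smooth functions gives root-$N$ estimates once $\beta>d/2$ (Kallus, 2020; Hirshberg and Wager, 2021). Robins et al. (2009) give lower bounds, and Kennedy et al. (2017) and Bonvini and Kennedy (2022) treat continuous exposures. These results extend to quantiles if the conditional distribution function is assumed to be $\beta$-smooth in the covariates. That assumption does not follow from smoothness of the units' responses. It fails already in a linear model with uniform errors.

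In this paper we place smoothness on the units' response surfaces, as in nonseparable structural models (Hoderlein and Mammen, 2007), and treat the smoothness of the outcome distribution as a second parameter. We find the minimax exponent for all values $1\le s\le\beta$. It is the minimum of two terms. One is the classical exponent for smoothing in the exposure (Stone, 1982). The other is the cost of confounding, and identifying it is our main contribution. To our knowledge, neither this exponent nor the resulting separation of quantile effects from average effects was known.

Several ingredients come from earlier work. Our weights are generalized optimal matching weights in the sense of Kallus (2020); see also Armstrong and Kolesár (2021) and, for continuous exposures, Sengupta and Imai (2026). The ratio $(d-1)/\beta$ is the entropy exponent of sets with smooth boundaries (Dudley, 1974; Korostelev and Tsybakov, 1993). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), which Zeng et al. (2024) applied to discrete confounders. It also uses the link between random coefficients and tomography (Beran, Feuerverger and Hall, 1996).

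Section 2 describes the model. Section 3 defines the estimator and states the main results, and Section 4 works out their consequences. Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Methodology

We observe independent and identically distributed triples $(W_j,\mathbf C_j,Y_j)$, $j=1,\dots,N$, with confounders $\mathbf C_j\in[-1,1]^d$. An index $p$ distinguishes two cases.

- For a continuous exposure, $p=1$ and $\mathbb W=[-1,1]$. The GPS $e(w,\mathbf c)$ is the conditional density of $W_j$ on $\mathbb W$.
- For a binary exposure, $p=0$ and $\mathbb W=\{0\}$ is the arm of interest. Here $e(0,\mathbf c)=P(W_j=0\mid\mathbf C_j=\mathbf c)$.

Put $\mathcal X=\mathbb W\times[-1,1]^d$ and $X_j=(W_j,\mathbf C_j)$. Let $F_w$ be the distribution function of the potential outcome $Y_j(w)$. For fixed $\tau\in(0,1)$, the QERF and the quantile exposure effect (QEE) are

$$q_\tau(w)=\inf\{y:F_w(y)\ge\tau\},\qquad \Delta_\tau(w,w')=q_\tau(w)-q_\tau(w').$$

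We estimate the QERF at $w=0$.

The Hölder ball $\mathcal H^\beta(L)$ contains the functions whose derivatives of order less than $\beta$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Fix $1\le s\le\beta$ and positive constants $L,\eta,b$.

**Assumption 1** (Consistency and unconfoundedness). *There is a random function $\xi_j$ on $\mathcal X$, independent of $X_j$, with $Y_j(w)=\xi_j(w,\mathbf C_j)$ for $w\in\mathbb W$. We observe $Y_j=Y_j(W_j)$.*

**Assumption 2** (Overlap). *$e\ge\eta$ on $\mathcal X$.*

**Assumption 3** (Smoothness). *(1) $\xi_j\in\mathcal H^\beta(L)$ almost surely. (2) For every $x\in\mathcal X$, the function $y\mapsto F(y\mid x)=P(\xi_j(x)\le y)$ belongs to $\mathcal H^s(L)$ on $\mathbb R$.*

**Assumption 4** (Regular quantile). *$|F_0(y)-\tau|\ge b\min\{|y-q_\tau(0)|,b\}$ for all $y$.*

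Nothing else is assumed about the GPS or the law of $\mathbf C_j$. The value $s=1$ means only that the conditional density of the outcome is bounded. The surfaces of different units may cross.

Assumption 3(1) covers regressions with bounded random coefficients. It also covers any model whose conditional quantile functions $Q(u\mid\cdot)$ lie in $\mathcal H^\beta(L)$, by taking $\xi_j=Q(U_j\mid\cdot)$ with $U_j$ uniform. The QERF is identified through $F_0(y)=E\,F(y\mid0,\mathbf C_j)$.

Our results involve the exponents

$$a=\frac{d-1}{\beta},\qquad D=\min\big\{d,\ \max(2s-1+a,\ 1+as)\big\},$$

$$\kappa_0=\frac{\beta}{2\beta+p},\qquad \kappa_1=\frac{s}{p+D},\qquad \kappa=\min(\kappa_0,\kappa_1).$$

We write $\lesssim$ for an inequality up to a constant that depends neither on $N$ nor on the distribution within the model.

## 3 Estimation

The estimator splits the indicator $\mathbf 1(Y\le y)$ into components of increasing resolution and adjusts each one separately. Fix an infinitely differentiable $\phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int u^n\phi'(u)\,du=0$ for integers $1\le n<s$. With $\bar m=\lceil\log_2N\rceil$, put

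$$\psi_0=\phi,\qquad \psi_m(u)=\phi(2^mu)-\phi(2^{m-1}u),\quad m=1,\dots,\bar m.$$

Let $\mathcal G_m$ be the class of functions $x\mapsto E\psi_m(y-\xi(x))$, where $|y|\le L$ and the law of $\xi$ ranges over all laws that satisfy Assumption 3.

In the first step we compute weights without using the outcomes. Weights are zero for units with $W_j\notin\mathbb W$. At resolution $m$, the imbalance of a weight vector $\gamma$ is

$$\mathcal B_m(\gamma)=\sup_{g\in\mathcal G_m}\Big|\frac1N\sum_j\gamma_jg(X_j)-\frac1N\sum_jg(0,\mathbf C_j)\Big|.$$

Let $\widehat\gamma_m$ minimize

$$\mathcal L_m(\gamma)=\mathcal B_m(\gamma)^2+2^{-m}N^{-2}\sum_j\gamma_j^2.$$

The objective is strictly convex and coercive. The class $\mathcal G_m$ is equicontinuous, so the supremum can be taken over a countable subset. Hence the minimizer is unique and measurable.

In the second step we set

$$\widehat F(y)=\sum_{m=0}^{\bar m}\frac1N\sum_j\widehat\gamma_{mj}\psi_m(y-Y_j),\qquad \widehat q_\tau=-L+\int_{-L}^L\mathbf 1\{\widehat F(y)<\tau\}\,dy.$$

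The last formula is the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010), and it makes $\widehat q_\tau$ monotone in $\tau$. The procedure uses $(\beta,s,L)$. It needs no GPS estimate, caliper or bandwidth.

### 3.1 Asymptotic Properties

**Theorem 1** (Upper bound). *Let $0<\kappa'\le\kappa_0$ and $\kappa'<\kappa_1$. Under Assumptions 1–3,*

$$\sup_{|y|\le L}E\{\widehat F(y)-F_0(y)\}^2\lesssim N^{-2\kappa'}.$$

*If Assumption 4 also holds, then $E|\widehat q_\tau-q_\tau(0)|\lesssim N^{-\kappa'}$.*

Let $\mathcal R_N=\inf_{\widetilde q}\sup E|\widetilde q-q_\tau(0)|$. The infimum is over all estimators, and the supremum is over all distributions that satisfy Assumptions 1–4. From now on, $\eta\le1/4$, $L$ is sufficiently large and $b$ is sufficiently small, with thresholds that depend only on $(\tau,\beta,s,d)$.

**Theorem 2** (Lower bound). *For every $\delta>0$ and all large $N$,*

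$$\mathcal R_N\gtrsim N^{-\kappa_0}+N^{-\kappa_1-\delta}.$$

*This remains true if the law of $\mathbf C_j$ is known and has a density between $1/3$ and $3$ times the uniform density.*

**Corollary 1** (Minimax exponent). *We have $\mathcal R_N=N^{-\kappa+o(1)}$, and $\mathcal R_N\asymp N^{-\kappa_0}$ if $\kappa_0<\kappa_1$. The same holds for the QEE $\Delta_\tau(0,w')$ when the assumptions hold at both levels. Here $w'=1$ if $p=0$, and $w'$ is fixed with $0<|w'|<1$ if $p=1$.*

Beyond $\kappa_0$, the formula has three branches:

$$\kappa_1=\begin{cases}s/(p+d),&a\le2\text{ and }2s-1+a\ge d,\\ s/(p+2s-1+a),&a\le2\text{ and }2s-1+a\le d,\\ s/(p+1+as),&a\ge2.\end{cases}$$

In the first branch, only the smoothness of the outcome distribution matters. In the other two, one gains from the fact that $F(y\mid\cdot)$ is an average of indicators of level sets of smooth functions. All three are costs of not knowing the GPS. When $e$ is known, the rate $N^{-\kappa_0}$ is attained for every $d$ and $s$ (Section S2).

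The first step also provides an observable error bound. Put

$$\widehat\rho=A_0N^{-1/2}+\sum_m\big\{\mathcal B_m(\widehat\gamma_m)+A_02^{-m/2}\|\widehat\gamma_m\|/N\big\},$$

where $\|\cdot\|$ is the Euclidean norm. The constant $A_0$, specified in Section S2, depends only on $(L,s,\phi)$.

**Corollary 2** (Confidence sets). *Under Assumptions 1 and 3, the set*

$$\{y\in[-L,L]:|\widehat F(y)-\tau|\le(2/\alpha)^{1/2}\widehat\rho\}$$

*contains $q_\tau(0)$ with probability at least $1-\alpha$, for every $N$ and $\alpha\in(0,1)$. Under Assumptions 1–4 its expected Lebesgue measure is $O(N^{-\kappa'})$, with $\kappa'$ as in Theorem 1.*

A single matched set cannot in general replace the several sets of weights.

**Proposition 1** (Weighted quantiles). *Let $p=1$. Any weighted sample $\tau$-quantile whose nonnegative weights are computed from $X_1,\dots,X_N$ has maximal risk at least of order $N^{-s/(2s+1)}$, even if the GPS is known.*

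This covers the estimators of Merlo et al. (2023) whenever their tuning parameters are chosen without the outcomes. For $s=1$ and $\beta>\max(1,d-1)$, they cannot improve on $N^{-1/3}$, whereas $\kappa>1/3$.

## 4 Application

We now apply the theory to compare quantiles with means. Let $\bar\kappa=\min\{\kappa_0,\beta/(p+d)\}$, which is the value of $\kappa$ at $s=\beta$.

**Corollary 3** (Quantiles and means).

*(i) For every $s$, the mean $EY_j(0)$ can be estimated with risk $N^{-\bar\kappa+o(1)}$. Moreover, $\kappa<\bar\kappa$ if and only if $s<\beta$ and $\kappa_1<\kappa_0$.*

*(ii) For a binary exposure, the quantile treatment effect is root-$N$ estimable if $\beta>d-1$ or $s>d/2$. If $\beta<d-1$ and $s<d/2$, its minimax rate is polynomially slower.*

*(iii) For a continuous exposure, $\kappa=\beta/(2\beta+1)$ if and only if $d\le2$ or $s\ge(d+1)\beta/(2\beta+1)$.*

With a bounded outcome density and a continuous exposure, three confounders therefore already reduce the exponent for quantiles, however smooth the responses are. The mean tolerates $2\beta$ confounders.

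Table 1 gives the exponents for $\beta=4$ and six confounders, the number used in the simulations of Merlo et al. (2023). The entries are values of the formulas, not simulation results.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| Binary exposure, mean | 1/2 | 1/2 | 1/2 | 1/2 |
| Binary exposure, quantile | 4/9 (1/6) | 8/17 (1/3) | 1/2 (1/2) | 1/2 (1/2) |
| Continuous exposure, mean | 4/9 | 4/9 | 4/9 | 4/9 |
| Continuous exposure, quantile | 4/13 (1/7) | 8/21 (2/7) | 3/7 (3/7) | 4/9 (4/9) |

*Table 1: Exponents for $d=6$ and $\beta=4$. Parentheses give the exponent when only $s$ derivatives of the response surfaces are used, that is, with $\beta$ replaced by $s$.*

## 5 Conclusions

Without a model for the GPS, the attainable accuracy for causal quantiles depends jointly on the smoothness of the responses and of the outcome distribution. No bias correction can improve on the exponent $\kappa$, and balancing at several outcome resolutions attains it.

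The results have three limits. First, when $\kappa_1\le\kappa_0$ we identify the exponent but not the subpolynomial factor. Second, the weights solve a convex program involving an infinite-dimensional supremum. We give no efficient algorithm and do not adapt to $(\beta,s,L)$. Third, the lower bound uses a rough GPS and crossing response surfaces. The exact exponent under a smooth GPS, or under rank invariance, remains open.

## Supplementary Materials

Throughout, $|\cdot|$ is the maximum norm on vectors and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

### S1 Two lemmas

Write $k=2^m$. Since $E\phi(k(y-\xi(x)))=\int F(y-u/k\mid x)\phi'(u)\,du$, Taylor's formula gives

$$|E\phi(k(y-\xi(x)))-F(y\mid x)|\lesssim k^{-s},\qquad\text{and hence}\quad\sup_{g\in\mathcal G_m}\sup_x|g(x)|\lesssim k^{-s}.\tag{1}$$

We have $|\psi_m^{(n)}|\lesssim k^n$, and for $m\ge1$ the function $\psi_m$ is supported in $[-2/k,2/k]$. The density of $\xi(x)$ is at most $L$, so

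$$E\psi_m(y-\xi(x))^2\lesssim1/k.\tag{2}$$

Below we often use that an error vanishes outside an event of probability $O(1/k)$. For $m=0$ such statements are trivial. Fix an integer $M\ge\beta$, on which constants may depend.

**Lemma 1** (Local approximation). *Let $g\in\mathcal G_m$, $x_0\in\mathcal X$ and $\lambda\le1/k$. On $\{x\in\mathcal X:|x-x_0|\le\lambda\}$, the function $g$ is within $O(\lambda^\beta+(k\lambda)^M)$ of a polynomial of degree less than $M$.*

*Proof.* Let $\Pi$ be the Taylor polynomial of $\xi$ at $x_0$ of degree $\lceil\beta\rceil-1$. Let $T$ be the Taylor polynomial of $\psi_m(y-\Pi)$ at $x_0$ of degree $M-1$. The derivatives of $\psi_m(y-\Pi)$ of order $M$ are $O(k^M)$. On the given set, therefore,

$$|\psi_m(y-\xi)-T|\lesssim k\lambda^\beta+(k\lambda)^M.$$

For $m\ge1$, both functions vanish on this set unless $|y-\xi(x_0)|\lesssim1/k$. This event has probability $O(1/k)$. Take expectations. ∎

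**Lemma 2** (Uniform deviation). *Let $I\ge\lfloor ms\rfloor$ be an integer, and suppose $h^\beta\le2^{-I}$ and $(kh)^M\le2^{-I}$. Let $(\omega_j,V_j)$ be independent copies of $(\omega,V)$, where $V$ takes values in $\mathcal X_h=\{(w,\mathbf c)\in\mathcal X:|w|\le h\}$. Suppose $E|\omega|\lesssim1$ and $|\omega|\lesssim N/n$ for some $n\ge1$. Put $\mathbb G(f)=N^{-1}\sum_j\omega_jf(V_j)-E\,\omega f(V)$. Then*

$$\Big\|\sup_{g\in\mathcal G_m}|\mathbb G(g)|\Big\|_2\lesssim2^{-I}+\sum_{i=i_0}^I(i+1)2^{-i}\Big\{\Big(\frac{P_i}{n}\Big)^{1/2}+\frac{P_i}{n}\Big\}\tag{3}$$

*with either of the following choices:*

- *(A) $i_0=m$ and $P_i=k2^{ia}+2^{id/\beta}$;*
- *(B) $i_0=\lfloor ms\rfloor$ and $P_i=k^d2^{id/M}+2^{id/\beta}$.*

*Proof.* We will decompose every $g\in\mathcal G_m$ on $\mathcal X_h$ as

$$g=\sum_{i=i_0}^IE^*D_i+O(2^{-I}),$$

where $E^*$ averages over auxiliary randomness. Each $D_i$ will be a sum of $\nu_i$ functions with disjoint supports. These come from a finite set $\mathcal T_i$ that does not depend on $g$ and satisfies $\log|\mathcal T_i|\lesssim i+1$. For some $\varrho\in\{1,k\}$ we will have

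$$\max_{f\in\mathcal T_i}\sup_x|f(x)|\lesssim\varrho2^{-i},\qquad\sup_xE^*D_i(x)^2\lesssim\varrho4^{-i},\qquad E^*\nu_i\lesssim P_i/\varrho.\tag{4}$$

*The decomposition implies (3).* Define

$$S_i=\max_{f\in\mathcal T_i}\frac{|\mathbb G(f)|}{\{(i+1)E|\omega|f(V)^2/n\}^{1/2}+(i+1)\varrho2^{-i}/n}.$$

Bernstein's inequality and a union bound give $P(S_i>z)\le e^{-cz}$ for all $z\ge z_0$, with constants $c,z_0>0$ independent of $i$. Thus $\|S_i\|_2\lesssim1$. Apply the Cauchy–Schwarz inequality to the $\nu_i$ summands and then to $E^*$. By (4),

$$E^*|\mathbb G(D_i)|\lesssim S_i\big[\{(i+1)4^{-i}P_i/n\}^{1/2}+(i+1)2^{-i}P_i/n\big],$$

simultaneously for all $g$. The remainder contributes $O(2^{-I})(N^{-1}\sum_j|\omega_j|+E|\omega|)$, whose $L^2$ norm is $O(2^{-I})$. This gives (3).

For $\lambda\le1$, let $\mathcal Q(\lambda)$ be the partition of $[-1,1]^d$ into dyadic cubes with side in $(\lambda/2,\lambda]$. These partitions are nested. Write $\mathbf c_Q$ for the center of $Q$.

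*Choice (A).* Let $E^*$ average over $\xi$, and put $f=y-\xi$ and $\ell_i=2^{-i/\beta}$. For $\mathbf c\in Q\in\mathcal Q(\ell_i)$, let $f_i$ be the Taylor polynomial of $f$ at $(0,\mathbf c_Q)$, with coefficients rounded to multiples of $2^{-i}$. Since $h\le\ell_i$, we have $|f-f_i|\lesssim2^{-i}$ on $\mathcal X_h$. Set

$$D_m=\psi_m(f_m),\qquad D_i=\psi_m(f_i)-\psi_m(f_{i-1})\quad(m<i\le I).$$

Let $\mathcal T_i$ contain all possible restrictions of $D_i$ to a single cube of $\mathcal Q(\ell_i)$. Each is determined by the cube and at most two rounded polynomials, so $\log|\mathcal T_i|\lesssim i+1$.

We have $|D_i|\lesssim k2^{-i}$. For $m\ge1$, $D_i(x)\ne0$ requires $|f(x)|\lesssim1/k$, which has probability $O(1/k)$. This proves the first two bounds in (4) with $\varrho=k$. The same argument gives $E^*|\psi_m(f)-\psi_m(f_I)|\lesssim2^{-I}$ at every point.

Finally, for $m\ge1$, $D_i$ vanishes over $Q$ unless $|f(0,\mathbf c_Q)|\lesssim\ell_i+1/k$. Counting only the nonzero restrictions,

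$$E^*\nu_i\lesssim\ell_i^{-d}(\ell_i+1/k)=P_i/k.$$

*Choice (B).* No auxiliary randomness is needed, and $\varrho=1$. Put $\lambda_i=\min(2^{-i/\beta},k^{-1}2^{-i/M})$, so that $h\le\lambda_i\le1/k$. For $Q\in\mathcal Q(\lambda_i)$, Lemma 1 approximates $g$ within $O(2^{-i})$ by a polynomial on $\{(w,\mathbf c)\in\mathcal X:|w|\le\lambda_i,\ \mathbf c\in Q\}$.

This polynomial is bounded on that box. Its coefficients in the coordinates $(w,\mathbf c-\mathbf c_Q)/\lambda_i$ are therefore bounded. Round them to multiples of $2^{-i}$, and call the resulting piecewise polynomial $g_i$.

Put $D_{i_0}=g_{i_0}$ and $D_i=g_i-g_{i-1}$ for $i>i_0$, and define $\mathcal T_i$ as before. Then $|D_i|\lesssim2^{-i}$, where the case $i=i_0$ uses (1). Also $\nu_i\lesssim\lambda_i^{-d}\le P_i$. Thus (4) holds. ∎

### S2 Proofs of Theorem 1 and Corollary 2

Put $r=N^{-\kappa'}$, $\Lambda=1/r$ and $K=\Lambda^{1/s}$. The conditions on $\kappa'$ say that

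$$\Lambda^{2+p/\beta}\le N,\qquad K^{p+D}=N^{1-c}\quad\text{for some }c\in(0,1).\tag{5}$$

Let $\varepsilon=\min\{c/(4d+4),1/(3\beta)\}$ and $M=\lceil\beta/\varepsilon\rceil+1$.

**Step 1: reduction to the objective.** Fix $y\in[-L,L]$, and let $g_m(x)=E\psi_m(y-\xi(x))$ under the true law. Write

$$\widehat F(y)-F_0(y)=\sum_m\mathcal E_m+\sum_m\mathcal I_m+\mathcal S,\tag{6}$$

where

$$\mathcal E_m=\frac1N\sum_j\widehat\gamma_{mj}\{\psi_m(y-Y_j)-g_m(X_j)\},\qquad \mathcal I_m=\frac1N\sum_j\{\widehat\gamma_{mj}g_m(X_j)-g_m(0,\mathbf C_j)\},$$

and $\mathcal S=N^{-1}\sum_j\sum_mg_m(0,\mathbf C_j)-F_0(y)$.

By definition, $|\mathcal I_m|\le\mathcal B_m(\widehat\gamma_m)$. The sum $\sum_mg_m$ telescopes. By (1) and (2), there is a constant $A_0=A_0(L,s,\phi)$ with

$$\|\mathcal S\|_2\le A_0N^{-1/2},\qquad E(\mathcal E_m^2\mid X_1,\dots,X_N)\le A_0^22^{-m}\|\widehat\gamma_m\|^2/N^2.\tag{7}$$

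Consequently,

$$\|\widehat F(y)-F_0(y)\|_2\lesssim\|\widehat\rho\|_2\lesssim N^{-1/2}+\sum_m\{E\mathcal L_m(\widehat\gamma_m)\}^{1/2}.$$

Since $\widehat\gamma_m$ is a minimizer, we may bound each term using any weights, even weights that depend on $e$. For $k>K$ we use $\gamma=0$. By (1), these terms sum to $O(K^{-s})=O(r)$.

**Step 2: weights for $k\le K$.** Put

$$h=\min(r^{1/\beta},k^{-1})\,k^{-\varepsilon},\qquad n=Nh^p,\qquad I=\lfloor\log_2(k^\varepsilon\Lambda)\rfloor.$$

Then $h^\beta\le rk^{-\varepsilon}\le2^{-I}$ and $(kh)^M\le rk^{\beta-\varepsilon M}\le rk^{-\varepsilon}$. Also $I\ge\lfloor ms\rfloor$, and $n\ge1$ because $h\ge r^2$. Moreover,

$$1/n\le k^\varepsilon(\Lambda^{p/\beta}+k^p)/N.\tag{8}$$

If $p=1$, take a bounded kernel $\mathcal K$ supported on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,M-1$. Set $\gamma_j^*=\mathcal K(W_j/h)/\{he(X_j)\}$. If $p=0$, set $\gamma_j^*=\mathbf 1(W_j=0)/e(X_j)$. In both cases $E|\gamma_j^*|\lesssim1$ and $|\gamma_j^*|\lesssim N/n$.

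Lemma 1 gives

$$\sup_{g\in\mathcal G_m}|E\gamma_j^*g(X_j)-Eg(0,\mathbf C_j)|\lesssim rk^{-\varepsilon}.\tag{9}$$

Because $k\le\Lambda$ and $p\le1$, we have $k^{-1}(\Lambda^{p/\beta}+k^p)\le2k^{-1/\beta}\Lambda^{p/\beta}$. By (5) and (8), the expected penalty satisfies

$$k^{-1}E\|\gamma^*\|^2/N^2\lesssim(kn)^{-1}\lesssim r^2k^{\varepsilon-1/\beta}\le r^2k^{-2\varepsilon}.\tag{10}$$

Apply Lemma 2 twice. First take $(\omega_j,V_j)=(\gamma_j^*,X_j)$, replacing $V_j$ by $(0,\mathbf C_j)$ when $\gamma_j^*=0$. Then take $\omega_j=1$ and $V_j=(0,\mathbf C_j)$. Together with (9), this bounds $\|\mathcal B_m(\gamma^*)\|_2$ by a constant times the sum of $rk^{-\varepsilon}$ and the right side of (3).

**Step 3: evaluating (3).** Use choice (B) if $D=d$, and choice (A) otherwise. Treat $k$ and $t=2^i$ as real variables, and define

$$\Gamma(k,t)=t^{c-2}P(k,t)(\Lambda^{p/\beta}+k^p).$$

Here $P(k,t)=kt^a+t^{d/\beta}$ in case (A), and $P(k,t)=k^d+t^{d/\beta}$ in case (B). Consider the region $1\le k\le K$, with $k\le t\le\Lambda$ in case (A) and $k^s\le t\le\Lambda$ in case (B).

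In logarithmic coordinates this region is a polygon and $\Gamma$ is convex, so its maximum is at a vertex. At $(1,1)$, (5) gives $\Gamma\le4\Lambda^{p/\beta}\le4Nr^2$. At the other vertices we use $t^c\le N^c$, $\Lambda^{p/\beta}+k^p\le2K^p$ and the following bounds.

- In case (A), at $(1,\Lambda)$ and $(K,\Lambda)$, we have $t^{-2}P\le2r^2K^{1+as}$.
- In case (A), at $(K,K)$, we have $t^{-2}P\le2r^2K^{2s-1+a}$.
- In case (B), at $(1,\Lambda)$ and $(K,\Lambda)$, we have $t^{-2}P\le2r^2K^d$.

Each bound is at most $2r^2K^D$. By (5), $\Gamma\le4Nr^2$ throughout the region.

The values $t=2^i$ in (3) satisfy $t\ge k$. They leave the region by a factor of at most $2$ below and $k^\varepsilon$ above, which changes $\Gamma$ by a factor $O(k^{\varepsilon d})$. The factor $2^{id/M}$ in choice (B) is at most $t^{\varepsilon d}$. With (8), we obtain

$$4^{-i}P_i/n\lesssim r^2t^{-c+(2d+1)\varepsilon}\le r^2t^{-c/2}.$$

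Since $rt\le k^\varepsilon$, also $2^{-i}P_i/n\lesssim rt^{-c/4}$. The right side of (3) is therefore of order at most

$$rk^{-\varepsilon}+r\sum_{i\ge m}(i+1)2^{-ic/4}\lesssim rk^{-\varepsilon}.$$

Combining this with (10) and summing over $m$ gives $\|\widehat\rho\|_2\lesssim r$. This proves the first claim of Theorem 1.

**Step 4: quantiles and confidence sets.** Write $q=q_\tau(0)$, so that $q=-L+\int_{-L}^L\mathbf 1\{F_0(y)<\tau\}\,dy$. Chebyshev's inequality and Assumption 4 give

$$E|\widehat q_\tau-q|\le\int_{-L}^LP\big(|\widehat F(y)-F_0(y)|\ge|F_0(y)-\tau|\big)\,dy\lesssim\int_{-L}^L\min\Big\{1,\frac{r^2}{(y-q)^2}\Big\}dy\lesssim r.$$

This completes the proof of Theorem 1.

For Corollary 2, use (6) at $y=q$, where $F_0(q)=\tau$. By (7), each of $|\mathcal S|$ and $|\sum_m\mathcal E_m|$ exceeds $(2/\alpha)^{1/2}$ times its own part of $\widehat\rho$ with probability at most $\alpha/2$. This proves coverage.

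A point $y$ in the confidence set satisfies $|F_0(y)-\tau|\le|\widehat F(y)-F_0(y)|+(2/\alpha)^{1/2}\widehat\rho$. The right side has $L^2$ norm $O(r)$, so the same integral bounds the expected measure. ∎

**Known GPS.** Take $r=N^{-\kappa_0}$ and $\varepsilon=1/(3\beta)$. Use the weights $\gamma^*$ for $k\le K$ and zero weights for $k>K$. By (2), (9) and (10), each component with $k\le K$ has bias and standard deviation $O(rk^{-\varepsilon})$. The other components contribute $O(r)$ by (1). Step 4 then gives the rate $N^{-\kappa_0}$.

### S3 Proof of Theorem 2

Let $U$ have a distribution function $G$ with the following properties:

- $\sqrt{G'}$ is infinitely differentiable and compactly supported;
- $G(y)=\tau+f_*y$ on $[-2d-3,2d+3]$, for a small constant $f_*>0$.

For $p=0$ we always set $Y(1)=U$. We use the standard fact that two laws at squared Hellinger or Kullback–Leibler distance $O(1/N)$ cannot be tested with vanishing error from $N$ observations (Tsybakov, 2009, Theorem 2.2).

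**Step 1: the term $N^{-\kappa_0}$.** Let $W$ and $\mathbf C$ be independent and uniform, and put $h=N^{-1/(2\beta+p)}$. Consider $\xi(w,\mathbf c)=U\pm h^\beta\zeta(w/h)$, where $\zeta$ is a small smooth bump supported on $[-1,1]$ with $\zeta(0)>0$.

Both laws satisfy the assumptions. Their squared Hellinger distance is $O(h^{2\beta+p})=O(1/N)$, and their quantiles differ by $2\zeta(0)N^{-\kappa_0}$. This proves the first term.

If $d=1$, then $\kappa_1\ge1/2\ge\kappa_0$ and we are done. Assume $d\ge2$ from now on.

**Step 2: geometry.** Choose $0<u\le v\le1$ such that

$$(v-u)(d-1)/2\le s-\max(1,\beta u),\qquad1+v(d-1)=D.\tag{11}$$

If $a\ge2$, take $u=v=s/\beta$. If $a<2$, take $u=1/\beta$ and $v=\min\{1,1/\beta+2(s-1)/(d-1)\}$.

Fix $0<\varepsilon<\min\{u,1/(p+d+1)\}$. Let $k$ be the smallest power of two with

$$k^{p+D-(p+d+1)\varepsilon}\ge N.$$

Let $R$, $\ell$ and $\lambda$ be the smallest powers of two that are at least $k^\varepsilon$, $k^{-u}$ and $k^{-v}$, respectively.

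Write $\mathbf c=(c_1,\mathbf c')$, and rescale $x=(w,\mathbf c)$ to $\widetilde x=(kw,kc_1,\mathbf c'/\lambda)$. The first coordinate is omitted when $p=0$. Divide the covariate cube into *cells* that are cubes of side $R$ in the rescaled coordinates. Their number is $J\asymp k^DR^{-d}$. Let $z_i\in\mathbb R^{p+d}$ be the rescaled center of cell $i$, with exposure coordinate zero.

Group the cells into *patches* $[-1,1]\times Q_l$, where the $Q_l$ are cubes of side $R\ell$ in $\mathbf c'$. A patch contains $n_r=(\ell/\lambda)^{d-1}$ rows of cells parallel to the $c_1$ axis.

Let $\varphi_l:Q_l\to[0,1]$ be smooth and vanish near the boundary of $Q_l$. Let it equal one on the concentric cube with $3/4$ of the side, and let its derivatives of order $n$ be $O(\ell^{-n})$.

**Step 3: localized perturbations.** Fix an integer $n_1>(3d+2)/\varepsilon$. Take a smooth $\vartheta$ supported in $[-1,1]$ that equals $t^{n_1}/n_1!$ near zero, and put $Z=\vartheta^{(n_1)}$. Then $Z=1$ near zero.

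Let $B\in\mathbb R^{p+d}$ be independent of $U$. Its coordinates are independent, with a common smooth even density supported on $1\le|t|\le2$. Define

$$\Psi_z(t)=EZ(t-B\cdot z).$$

The $n_1$th derivative of the density of $B\cdot z$ is $O(|z|^{-n_1-1})$, as one sees by differentiating the convolution factor that belongs to the largest coordinate of $z$. Integration by parts therefore gives, for every fixed $n\ge0$,

$$\sup_t|\Psi_z^{(n)}(t)|\lesssim(1+|z|)^{-n_1-1}.\tag{12}$$

The function $\Psi_z$ is supported on $|t|\lesssim1+|z|$. There is also $r_0\in(0,1)$ such that $\Psi_z(0)=1$ for $|z|\le r_0$. The *core* of cell $i$ is the set of covariates within rescaled distance $r_0$ of its center.

Put $\theta=k^{1-s}/R$. For signs $\sigma_i\in\{-1,1\}$, define

$$H_l(t)=\theta\sum_{i\in\text{patch }l}\sigma_iZ(t+B\cdot z_i).$$

For $\mathbf c'\in Q_l$, define $T$ and the response surface $\xi$ by

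$$T+\varphi_l(\mathbf c')H_l(T)=kU,\qquad\xi(x)=(T+B\cdot\widetilde x)/k.\tag{13}$$

**Step 4: the surfaces belong to the model.** Suppose the $\sigma_i$ are independent and uniform. For fixed $(t,B)$, each row contributes at most one nonzero term to $H_l(t)$, because the coefficient of the $c_1$ coordinate is at least one in absolute value and $R>2$.

For each $n\le\lceil\beta\rceil$, Hoeffding's inequality gives $|H_l^{(n)}(t)|\lesssim\theta n_r^{1/2}\log k$, except with probability $2e^{-(\log k)^2/2}$. These functions vanish for $|t|>2dk+1$, and their Lipschitz constants in $(t,B)$ are polynomial in $k$. Take a union bound over a polynomially fine grid and over all patches. With probability tending to one over the signs,

$$\sup_{l,t,B}\ \max_{n\le\lceil\beta\rceil}|H_l^{(n)}(t)|\le\Theta,\qquad\Theta\asymp\theta n_r^{1/2}\log k=o\{\min(1,k\ell^\beta)\}.\tag{14}$$

The last relation follows from (11). Call the signs *good* when (14) holds.

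For good signs, $t\mapsto t+\varphi_lH_l(t)$ is an increasing diffeomorphism, so $T$ is well defined. The derivative of $T$ with respect to the value $\varphi$ of $\varphi_l$ is $-H_l(T)/\{1+\varphi H_l'(T)\}$. By induction, its derivatives in $\varphi$ of orders $1,\dots,\lceil\beta\rceil$ are $O(\Theta)$.

Hence $T/k-U$ is a smooth function of $\mathbf c'$ that vanishes near the patch boundaries. Its derivatives of order $n\le\lceil\beta\rceil$ are $O(\Theta k^{-1}\ell^{-n})$. Its Hölder norm of order $\beta$ is thus $O(\Theta k^{-1}\ell^{-\beta})=o(1)$. The linear function $B\cdot\widetilde x/k$ has coefficients at most $2$ in absolute value, since $k\lambda\ge1$. So Assumption 3(1) holds.

The function $G$ is linear wherever the perturbation acts. Therefore

$$P(T\le t\mid B)=G(t/k)+f_*\varphi_l(\mathbf c')H_l(t)/k.$$

Substituting $t=ky-B\cdot\widetilde x$ and averaging over $B$ gives the exact formula

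$$F(y\mid x)=F^\circ(y\mid x)+\frac{f_*\theta}{k}\varphi_l(\mathbf c')\sum_{i\in\text{patch }l}\sigma_i\Psi_{\widetilde x-z_i}(ky),\tag{15}$$

where $F^\circ(y\mid x)=EG(y-B\cdot\widetilde x/k)$. Since $EB=0$, we have $F^\circ(y\mid x)=\tau+f_*y$ for $|y|\le1$.

The points $z_i$ are $R$-separated. By (12), the $n$th derivative in $y$ of the last term in (15) is $O(k^{n-s}/R)$. Its Hölder norm of order $s$ is thus $o(1)$, and Assumption 3(2) holds. Every conditional outcome density is $f_*(1+o(1))$ on $[-1,1]$, and $F(0\mid x)=\tau+o(1)$. So Assumption 4 holds too.

**Step 5: designs and priors.** Given further signs $\chi_i$, let $\mathbf C$ have density proportional to $1+\frac12\sum_i\chi_i\mathbf 1(\text{core }i)$. This density lies between $1/3$ and $3$ times the uniform density. We reveal $\chi$, and hence the law of $\mathbf C$, to the estimator.

Define two sets of exposures.

- For $p=1$, put $E_1=[-R/k,R/k]$ and $E_2=[-2R/k,2R/k]\setminus E_1$.
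- For $p=0$, put $E_1=\{0\}$ and $E_2=\{1\}$.

In cell $i$, let $W$ have density, or mass, $e_i/2$ on $E_1$ and $(2-e_i)/2$ on $E_2$, where $e_i\in[1/2,3/2]$. For $p=1$, the density is $1/2$ on the rest of $[-1,1]$. Assumption 2 holds.

Fix an integer $n_2>d/\varepsilon$. Choose a function $\mu$ on $[1/2,3/2]$ with

$$|\mu|\le1,\qquad\mu_0=\int\mu(t)\,dt>0,\qquad\int t^n\mu(t)\,dt=0\quad(1\le n\le n_2).\tag{16}$$

A small multiple of the residual of the constant $1$, after $L^2$ projection on $t,\dots,t^{n_2}$, has these properties.

Define two priors, indexed by $\pm$, under which the triples $(\chi_i,e_i,\sigma_i)$ are independent across cells. The variables $\chi_i$ and $e_i$ are independent and uniform, and

$$E_\pm(\sigma_i\mid\chi_i,e_i)=\pm\chi_i\mu(e_i).$$

Under both priors the $\sigma_i$ are independent uniform signs. They are therefore good with probability tending to one.

**Step 6: the quantiles are separated.** Integrate (15) over $\mathbf C$ at $w=y=0$. By (12), the parts in which $\Psi_{\widetilde x-z_i}$ is evaluated outside cell $i$ total $O(\theta k^{-1}k^dR^{-n_1})=o(\theta k^{-1}R^{-d})$. Changing to rescaled coordinates gives

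$$F_0(0)-\tau=\frac{f_*c_\chi\theta}{kR^d}\Big\{\frac1J\sum_i\sigma_i\Big(I_i+\frac12\chi_iI_i'\Big)+o(1)\Big\}.$$

Here $c_\chi\in[2/3,2]$ is a normalizing constant. The nonrandom numbers $I_i$ and $I_i'$ are the integrals of $\varphi_l\Psi_{\widetilde x-z_i}(0)$, in rescaled coordinates, over cell $i$ and over its core.

Both integrals are bounded, by (12). We have $I_i'\ge0$ for all $i$, and $I_i'=(2r_0)^d$ for at least a fraction $2^{1-d}$ of the cells. The average in braces has prior mean $\pm\mu_0\sum_iI_i'/(2J)$ and variance $O(1/J)$.

The density of $Y(0)$ near zero is $f_*(1+o(1))$. Hence there is a deterministic $\Delta\asymp k^{-s}R^{-d-1}$ such that, with prior probability tending to one,

$$q_\tau(0)\le-\Delta\ \text{ under }+,\qquad q_\tau(0)\ge\Delta\ \text{ under }-.\tag{17}$$

**Step 7: the priors cannot be distinguished.** Define a truncated experiment as follows. When $\mathbf c$ is in cell $i$ and $w\in E_1$, keep only the $i$th term of the sum in (15). For all other $w\in\mathbb W$, keep no term.

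A retained term is supported in $|y|\le1$ and changes the density by $O(\theta)=o(1)$. The truncated experiment is therefore well defined for all signs.

Every discarded term has $|\widetilde x-z_i|\ge R/2$. For good signs, (12) and the support bound show that the laws of the full sample in the two experiments differ in total variation by $O(Nk^dR^{-n_1})=o(1)$.

Condition on $\chi$, and consider the likelihood of one observation from cell $i$ in the truncated experiment.

- If $W\in E_1$, it is a linear combination of $e_i$ and $e_i\sigma_i$.
- If $W\in E_2$, it is affine in $e_i$.
- Otherwise it depends on neither parameter.

Let $\mathcal A$ be the event that no cell contains more than $n_2$ observations with $W\in E_1\cup E_2$. On $\mathcal A$, the likelihood contribution of cell $i$ is a linear combination of monomials $e_i^n\sigma_i^{n'}$ with $n'\le n\le n_2$.

For even $n'$, the two priors give this monomial the same expectation. For odd $n'$ we have $n\ge1$, and both expectations are zero by (16). By independence across cells, the two mixture densities coincide on $\mathcal A$.

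An observation falls in a given cell with $W\in E_1\cup E_2$ with probability at most

$$\pi\asymp J^{-1}(R/k)^p\asymp R^{p+d}k^{-p-D}.$$

The choice of $k$ gives $N\pi\lesssim k^{-\varepsilon}$. Hence

$$P(\mathcal A^c)\le J(N\pi)^{n_2+1}\longrightarrow0.$$

The two mixtures are thus at total variation distance $o(1)$. For any estimator $\widetilde q$, the test based on its sign has error probabilities that sum to at least $1-o(1)$. Discarding the parameters for which (14) or (17) fails, and returning to the original experiment, changes these probabilities by $o(1)$. Therefore

$$\mathcal R_N\ge\{1/2-o(1)\}\Delta\gtrsim N^{-\frac{s+(d+1)\varepsilon}{p+D-(p+d+1)\varepsilon}}.$$

The exponent tends to $\kappa_1$ as $\varepsilon\to0$. ∎

### S4 Remaining proofs

**Corollary 1.** The statements about $\mathcal R_N$ combine Theorems 1 and 2. For the QEE, apply Theorem 1 at both levels, after an affine change of the exposure if necessary.

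For the lower bound, $q_\tau(w')=0$ in all binary constructions, and also in Step 1 of Section S3 for large $N$. In the remaining construction, (12) and (15) give $|q_\tau(w')|\lesssim\theta k^{-1}k^dR^{-n_1}=o(\Delta)$. The same separations therefore apply to the QEE. ∎

**Proposition 1.** For a weighted quantile $\widetilde q$, the event $\{\widetilde q\le0\}$ depends only on the pairs $(X_j,\mathbf 1\{Y_j\le0\})$.

Let $W$ and $\mathbf C$ be independent and uniform, and put $k=N^{1/(2s+1)}$. Take $\xi(w,\mathbf c)=U_\pm+w$, where $U_\pm$ has distribution function $G(y)\pm k^{-s}\zeta(ky)$ and $\zeta$ is the small bump from Section S3. Both laws satisfy the assumptions. Their quantiles at $w=0$ have opposite signs and absolute value of order $k^{-s}$.

The two conditional probabilities of $\{Y\le0\}$ differ by $O(k^{-s})$, and only when $|W|\le1/k$. There they are bounded away from zero and one. The Kullback–Leibler divergence of one pair is therefore $O(k^{-2s-1})=O(1/N)$. Under one of the two laws, $\widetilde q$ falls on the wrong side of zero with probability bounded away from zero. ∎

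**Corollary 3.** (i) Add independent centered noise with a smooth, compactly supported density to every outcome. The means are unchanged, and Assumption 3 now holds with $s=\beta$ and a larger constant $L'$. The mean equals $L'-\int_{-L'}^{L'}F_0(y)\,dy$ for the new distribution function. The first part of Theorem 1 thus gives the exponent $\bar\kappa$.

Next, $D\ge1+as$, because $1+as\le d$. Hence $\kappa_1\le s/(p+1+as)$. This last expression increases strictly in $s$ and equals $\beta/(p+d)$ at $s=\beta$. The stated equivalence follows.

(ii) Since $s\ge1$, we have $D<2s$ exactly when $d<2s$ or $a<1$. Likewise, $D>2s$ exactly when $d>2s$ and $a>1$. Apply Corollary 1.

(iii) The inequality $\kappa_1\ge\kappa_0$ is equivalent to $1+D\le2s+s/\beta$. It holds in exactly two situations:

- $1+d\le2s+s/\beta$, that is, $s\ge(d+1)\beta/(2\beta+1)$;
- both $d-1\le s$ and $2+as\le2s+s/\beta$.

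The second always holds for $d\le2$. For $d\ge3$ it implies $s\ge(d+1)/2$, and hence the first. ∎
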